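# A Width–Communication Law for Federated Learning of One-Hidden-Layer Networks over Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) over a multiple access channel (MAC), width is usually treated as a communication cost. Yet experiments with Compressed Over-parameterized FL over MAC (COFL-MAC) show a compressed wide network outperforming a narrow one at equal uplink cost, especially for heterogeneous clients. We prove that, in the worst case, width is a substitute for communication.

We consider noiseless labels produced by a bounded ReLU network of constant size (at least four neurons). For a target squared loss $\epsilon$, its weights may be polynomial in $1/\epsilon$, and the input dimension lies between $2\log_2(1/\epsilon)+4$ and a polylogarithm of $1/\epsilon$. The uplink is a Gaussian MAC, while computation and the downlink are free. Suppose that the client distributions are within total variation distance $h$, and that the server must output a one-hidden-layer network of width $M$.

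Every protocol then needs $\tilde\Omega(h/(M\epsilon))$ channel uses. This bound is attained up to logarithmic factors at every width from that of the labeling network up to $\sqrt{h/\epsilon}$. For fixed $h>0$ there is also a sharp threshold: width $\epsilon^{-1+\theta}$ requires polynomial communication, whereas width $\epsilon^{-1-\theta}$ allows polylogarithmic communication. The task has sample complexity $\tilde\Theta(1/\epsilon)$, so the threshold lies where neurons begin to outnumber samples.

## 1 Introduction

In FL, a *server* learns one model from data held by $C$ *clients*. If the $c$-th client has data distribution $P_c$, the global problem under the squared loss is

$$\min_{f\in\mathcal N_M}\ \mathcal L(f)\triangleq\frac1C\sum_{c=1}^C\mathbb E_{(\mathbf x,y)\sim P_c}\big(f(\mathbf x)-y\big)^2. \tag{1}$$

Here $\mathcal N_M$ is the set of neural networks (NNs)

$$f(\mathbf x)=b_0+\sum_{k=1}^M b_k\,\phi(\mathbf w_k^T\mathbf x+a_k),\qquad \phi(z)=\max(0,z), \tag{2}$$

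with arbitrary real parameters. A designer with a limited uplink must choose $M$. If a small NN fits all the data exactly, it seems natural to train one of that size. We show that this choice can be exponentially more expensive than training an over-parameterized NN (ONN), however the messages are compressed.

### 1.1 Over-parameterized FL and Heterogeneity

Federated averaging (FedAvg) converges linearly on sufficiently wide networks (Huang et al., 2021; Song et al., 2023), and its sensitivity to heterogeneity decreases with width (Jian & Liu, 2025). These results give sufficient conditions for one algorithm, whose messages grow with the network. They do not determine whether width lowers the *total* communication, or whether a better algorithm could do equally well with a narrow network.

### 1.2 The Cost of Over-parameterized FL-MAC

Our starting point is the COFL-MAC paper (Anonymous). Its clients compress their ONN updates with a common sensing matrix and transmit simultaneously. Its convergence analysis assumes that the server recovers the aggregate with small relative error. Its experiments ask whether it is better to over-parameterize and compress, or to train a small network with the same uplink payload. The first option wins, and its advantage grows with heterogeneity.

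One possible explanation is that the small network cannot represent the target. Another is that gradient descent fails to train it. We remove both, by making the target a constant-size network and allowing unlimited computation. The advantage of width survives, and it can be quantified.

### 1.3 Contributions

Let $B^*$ be the number of channel uses needed, in the worst case, to reach loss $\epsilon$ at width $M$ and heterogeneity $h$. The labels come from a bounded NN with a constant number $m\ge4$ of neurons. The weights and dimension are as in the abstract; Section 2.1 states the conditions precisely.

- **A width–communication law.** We prove $B^*=\tilde\Omega(h/(M\epsilon))$ for every $M$, with no restriction on the output weights or the number of rounds. A matching protocol gives
$$B^*=\tilde\Theta\Big(\frac{h}{M\epsilon}\Big)\qquad\text{for } m\le M\le\sqrt{h/\epsilon}. \tag{3}$$
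For identically distributed clients, polylogarithmic communication suffices already at width $m$ (Theorem 1).

- **The over-parameterization threshold.** Fix $h>0$ and $\theta\in(0,1)$. Width $\epsilon^{-1+\theta}$ needs $\tilde\Omega(\epsilon^{-\theta})$ channel uses, while width $\epsilon^{-1-\theta}$ needs only $\log^{O(1/\theta)}(1/\epsilon)$ (Theorem 2). The latter is achievable from $\tilde O(1/\epsilon)$ samples (Corollary 1).

- **No dependence on the number of clients.** Both protocols have a cost independent of $C$.

The closest earlier lower bound is that of Kane et al. (2019), for learners whose output must lie in the class that generated the labels. In our setting this is the case $M=m$. Our protocols are information-theoretic: they use exhaustive search and reveal rounded examples.

Section 2 gives the model and the protocol, and Section 3 proves the main theorems. Section 4 discusses their scope and earlier work. The lemmas are proved in the appendix.

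**Notation**: Vectors are boldface, $\|\cdot\|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$. We write $\log$ for $\log_2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and a tilde hides powers of $\log(1/\epsilon)$. The total variation of a complex measure $\kappa$ is $\|\kappa\|$.

## 2 Learning an NN of Given Width in an FL-MAC Setup

### 2.1 Learning Framework

Fix an input dimension $N$, an integer $m\ge4$, a weight bound $\Lambda\ge1$, and $\epsilon\in(0,1/4]$. The *teacher class* $\mathcal T$ consists of those $g\in\mathcal N_m$ that have all parameters in $[-\Lambda,\Lambda]$ and satisfy $|g|\le1$ on $\mathbb R^N$. Let $P=\frac1C\sum_cP_c$.

**Assumption 1.** *There is an $f^*\in\mathcal T$ such that $y=f^*(\mathbf x)$ almost surely under $P$.*

**Assumption 2.** *$\mathbb E_P\|\mathbf x\|^2\le1$.*

**Assumption 3.** *For a given $h\in[0,1]$, we have $|P_c(E)-P_{c'}(E)|\le h$ for all clients $c,c'$ and events $E$.*

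Client $c$ knows $P_c$, which may be an empirical distribution. Clients that only have samples from $P_c$ are treated in Corollary 1.

In channel use $t\in[B]$, client $c$ sends a real number $X_{c,t}$, and the server receives

$$Y_t=\sum_{c=1}^CX_{c,t}+Z_t. \tag{4}$$

The $Z_t$ are independent standard Gaussians, and each client obeys $\sum_tX_{c,t}^2\le B$. Only the uplink is charged. Thus $X_{c,t}$ may depend on $P_c$, on $Y_1,\dots,Y_{t-1}$, and on shared and private randomness.

**Definition 1.** *$B^*(\epsilon,M,h)$ is the least positive integer $B$ with the following property. For every $C$, some protocol with $B$ channel uses lets the server output an $f\in\mathcal N_M$ that has $\mathcal L(f)\le\epsilon$ with probability at least $3/4$, on every instance satisfying Assumptions 1–3.*

Put $\lambda=\log(mN\Lambda/\epsilon)$. By the *standard regime* we mean that $m$ is constant and

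$$2\log(1/\epsilon)+4\le N\le\log^{O(1)}(1/\epsilon),\qquad 1/\epsilon\le\Lambda\le\epsilon^{-O(1)}.$$

### 2.2 Proposed Communication Framework

The clients never transmit the wide network. They agree on a *committee* of small networks, and the server generates the wide network from it.

Let $\eta=\sqrt\epsilon/20$ and $\mathcal B=\{\mathbf x:\|\mathbf x\|\le1/\eta\}$. Assumption 2 gives

$$P[\mathbf x\notin\mathcal B]\le\eta^2. \tag{5}$$

On $\mathcal B$, the members of $\mathcal T$ are Lipschitz in their parameters and inputs, with constants polynomial in $m,N,\Lambda,1/\eta$. Grids therefore provide the following objects, for an integer $\ell\lesssim mN\lambda$.

- A set $\mathcal H\subset\mathcal T$ with $|\mathcal H|<2^\ell$ that approximates every member of $\mathcal T$ within $\eta$ on $\mathcal B$. We take one member of $\mathcal T$ from each parameter cell that contains one.
- A rounding $(\mathbf x,y)\mapsto(\bar{\mathbf x},\bar y)$ of $\mathcal B\times[-1,1]$ to at most $2^\ell$ values, such that $|g(\mathbf x)-g(\bar{\mathbf x})|+|y-\bar y|\le\eta$ for all $g\in\mathcal T$.

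We call a rounded example a *test*. A network $g$ *passes* it if $|g(\bar{\mathbf x})-\bar y|\le2\eta$. Let $\mathcal Z_c$ be the set of tests with positive probability under $P_c$. Let $\mathcal H_1$ consist of the members of $\mathcal H$ that pass all of $\mathcal Z_1$.

An *OR operation* tells everyone whether at least one client holds the bit 1. It is the only communication primitive we need.

**Algorithm 1**: Forming a committee with parameter $\alpha\in(0,1]$.

1. Create $s=\lceil2\ell/\alpha\rceil$ vacant seats and an empty public list of tests. Client 1 chooses an ordering of $\mathcal H_1$ for each seat, as in Claim 1 below.
2. For each vacant seat $i$, client 1 announces the first network $g_i$ in the $i$-th ordering that passes all listed tests.
3. Each client $c$ looks for a test in $\mathcal Z_c$ that is failed by more than $\alpha s$ of $g_1,\dots,g_s$. One OR reveals whether any client has found one. If none has, stop.
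4. With $\ell$ ORs, determine the largest index among the tests found, bit by bit. Add this test to the list, vacate the seats that fail it, and return to step 2.

## 3 Analysis of the Width–Communication Trade-off

### 3.1 Cost and Accuracy of the Committee

**Claim 1.** *There are orderings for which, under every sequence of $s$ tests, at most $2\ell s$ distinct pairs of a seat and its occupant occur.*

Call $g_i$ *wrong* at $(\mathbf x,y)$ if $|g_i(\mathbf x)-y|>3\eta$.

**Lemma 1.** *Algorithm 1 can be run with $O((\ell^3/\alpha)\log(2\ell/\alpha))$ channel uses, so that all ORs are decoded correctly with probability at least $19/20$. In that event:*

*(i) at $P$-almost every $(\mathbf x,y)$ with $\mathbf x\in\mathcal B$, at most $\alpha s$ members are wrong;*

*(ii) the set $\mathcal W$ of examples with $\mathbf x\in\mathcal B$ at which some member is wrong has $P(\mathcal W)\le h$.*

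### 3.2 Flattening a Median into One Hidden Layer

An average of committee members has one hidden layer, but its bias can be of order $\alpha$. A median is much more accurate, but computing it uses additional layers. The next lemma removes those layers. For fixed $r$ and $m$, its cost is only polylogarithmic in the weights.

**Lemma 2.** *Let $r\ge1$ be an integer, and let $F$ be the pointwise median of $g_1,\dots,g_{2r-1}\in\mathcal T$. These networks determine a function $\widetilde F:\mathbb R^N\to[-1,1]$ with $|\widetilde F-F|\le\eta$ on $\mathcal B$ and the following property. For every $M\ge2$ there is a random $f\in\mathcal N_M$ such that, for all $\mathbf x$,*

$$\mathbb Ef(\mathbf x)=\widetilde F(\mathbf x),\qquad \operatorname{Var}f(\mathbf x)\le\frac{(K_1\lambda)^{4r(m+1)}}{M}.$$

*Here $K_1\ge1$ is an absolute constant.*

### 3.3 Approximation Limits at Width $M$

The lower bound uses a small cluster labeled 1 inside a background labeled 0. Call a pair $(\nu,\mu)$ of probability measures on $\mathbb R^d$ *$\delta$-admissible* if $\nu$ is supported on $\|\mathbf x\|\le\delta$, $\mu$ is supported on $\|\mathbf x\|\ge1$, and $\mathbb E_\mu\|\mathbf x\|^2\le32d^2$. Define

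$$\mathcal R(f)=\mathbb E_\nu(f-1)^2+\mathbb E_\mu f^2. \tag{6}$$

For a unit vector $\mathbf v$, write $t=\mathbf v^T\mathbf x$ and consider the four-neuron network

$$g_{\mathbf v}(\mathbf x)=\frac{\phi(t+2\delta)-\phi(t+\delta)-\phi(t-\delta)+\phi(t-2\delta)}{\delta}. \tag{7}$$

It takes values in $[0,1]$, equals 1 on the cluster, and vanishes outside the slab $|t|<2\delta$. Averaging $M/4$ such networks suggests an error of order $\delta/M$. The next lemma shows that cancellation between neurons cannot improve on this by more than a factor $O(d)$. A *ridge function* is a map $\mathbf x\mapsto g(\mathbf w^T\mathbf x)$, with $g$ continuous and of polynomial growth.

**Lemma 3.** *Let $d\ge2\log(2M)+1$ and $\delta\in(0,1]$. There is a $\delta$-admissible pair such that every sum $f$ of $M$ ridge functions satisfies*

$$(\mathbb E_\nu f)^2\le\frac{48dM}{\delta}\,\mathbb E_\mu f^2,\qquad\text{and hence}\qquad\mathcal R(f)\ge\frac{\delta}{96dM}.$$

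All slabs meet near the origin, so the reduction below needs a background that stays away from the origin. This is why the lemma requires a logarithmic dimension.

### 3.4 From Approximation Limits to Communication Limits

Removing one slab from the background makes the data exactly realizable by (7). We let each client remove many slabs, only one of which is removed by everybody. Any accurate output then nearly identifies the common slab. For this to work, the slabs must overlap little.

**Claim 2.** *Let $n\ge2$, $d\ge3$, $\delta=1/(3n\sqrt d)$ and $q=\lceil d\log(3/\delta)\rceil+2$. There are unit vectors $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$ such that every $\mathbf x$ with $\|\mathbf x\|\ge1$ lies in fewer than $q$ of the slabs $S_j=\{\mathbf x:|\mathbf v_j^T\mathbf x|<2\delta\}$.*

For a function $f$ on $\mathbb R^N$ and $d\le N$, define $\bar f(\mathbf x)=f(\mathbf x/(6d),\mathbf 0)$ on $\mathbb R^d$.

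**Lemma 4.** *Take $n,d,\delta,q$ as in Claim 2, with $d\le N$, $\Lambda\ge18nd^{3/2}$ and $h>0$. Fix a $\delta$-admissible pair. Let $\mathcal F$ be a class such that $\mathcal R(\bar f)>8\epsilon/h$ for every $f\in\mathcal F$. Suppose that a protocol for $C=2q$ clients, with $B\ge1$ channel uses, meets Definition 1 with $\mathcal F$ in place of $\mathcal N_M$. Then*

$$B\gtrsim\frac{n}{d^2\log^3(nd)}.$$

### 3.5 Main Results

**Theorem 1.** *Let $h\in[0,1]$.*

*(a) If $N\ge2\log(1/\epsilon)+4$ and $\Lambda\ge1/\epsilon$, then for every $M\ge1$,*

$$B^*(\epsilon,M,h)\gtrsim\frac{h}{M\epsilon\log^7(1/\epsilon)}.$$

*The hard instances have four-neuron teachers and $O(\log^2(1/\epsilon))$ clients.*

*(b) For every $M\ge m$,*

$$B^*(\epsilon,M,h)\lesssim(mN\lambda)^4\Big(1+\frac{mh}{M\epsilon}+\sqrt{\frac h\epsilon}\Big).$$

*In particular, (3) holds in the standard regime.*

*Proof.* (a) Since $B^*\ge1$, we may assume $M\le1/\epsilon$. Set

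$$d=\lceil2\log(2M)\rceil+1,\qquad n=\Big\lfloor\frac{h}{2400\,d^{3/2}M\epsilon}\Big\rfloor.$$

Then $3\le d\le2\log(1/\epsilon)+4\le N$. If $n<2$, the assertion again follows from $B^*\ge1$.

Otherwise, let $\delta=1/(3n\sqrt d)$ and take the pair from Lemma 3. For $f\in\mathcal N_M$, the function $\bar f$ is a sum of $M$ ridge functions, with $b_0$ absorbed into one of them. Hence

$$\mathcal R(\bar f)\ge\frac1{288\,nd^{3/2}M}>\frac{8\epsilon}h.$$

Also $18nd^{3/2}\le1/\epsilon\le\Lambda$. Lemma 4 gives $B^*\gtrsim h/(M\epsilon\,d^{7/2}\log^3(1/\epsilon))$, which proves (a).

(b) Let $k=\lfloor M/m\rfloor\ge M/(2m)$. Run Algorithm 1 with

$$\alpha=\min\Big\{1,\ \frac{k\epsilon}{160h},\ \sqrt{\frac{\epsilon}{160h}}\Big\},$$

where $\alpha=1$ if $h=0$. The server draws $k$ seats independently and uniformly, and outputs the average $f$ of their occupants. Thus $f\in\mathcal N_M$ and $|f|\le1$.

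Suppose that decoding was correct. For an example with $\mathbf x\in\mathcal B$, let $\beta$ be the fraction of the draws that are wrong at it. Then $|f(\mathbf x)-y|\le3\eta+2\beta$. By Lemma 1, $\beta=0$ outside $\mathcal W$, and $\mathbb E\beta^2\le\alpha/k+\alpha^2$ almost everywhere on $\mathcal W$. Together with (5), this gives

$$\mathbb E\mathcal L(f)\le4\eta^2+18\eta^2+8h\Big(\frac\alpha k+\alpha^2\Big)\le\frac{22\epsilon}{400}+\frac\epsilon{10}<\frac\epsilon5.$$

By Markov's inequality, the total failure probability is at most $1/5+1/20=1/4$. Since $\log(2\ell/\alpha)\lesssim\lambda$, Lemma 1 gives the stated cost.

Finally, $M\le\sqrt{h/\epsilon}$ implies $h/(M\epsilon)\ge\sqrt{h/\epsilon}\ge1$, so (a) and (b) yield (3). $\square$

**Theorem 2.** *There is an absolute constant $K_0$ such that, for every integer $r\ge1$ and every $h\in[0,1]$,*

$$M\ge\frac{(K_0\lambda)^{4r(m+1)}}{\epsilon}\quad\Longrightarrow\quad B^*(\epsilon,M,h)\lesssim(mN\lambda)^4\,\epsilon^{-1/r}. \tag{8}$$

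*Consequently, in the standard regime, for fixed $h\in(0,1]$ and $\theta\in(0,1)$ and all sufficiently small $\epsilon$,*

$$B^*(\epsilon,M,h)=\begin{cases}\tilde\Omega(\epsilon^{-\theta})&\text{if }M\le\epsilon^{-1+\theta},\\[2pt] O\big(\log^{O(1/\theta)}(1/\epsilon)\big)&\text{if }M\ge\epsilon^{-1-\theta}.\end{cases} \tag{9}$$

*Proof.* Let $K_0=10K_1$. Run Algorithm 1 with $\alpha=\frac14(\epsilon/20)^{1/r}$, so that $1/\alpha\le80\epsilon^{-1/r}$. The server draws $2r-1$ seats independently and uniformly, applies Lemma 2 to their occupants, and outputs the resulting $f$.

Suppose that decoding was correct, and fix an example covered by Lemma 1(i). The median is within $3\eta$ of $y$ unless at least $r$ draws are wrong. The latter event has probability at most $\binom{2r-1}{r}\alpha^r\le(4\alpha)^r/4$. Using (5) and $|\widetilde F|\le1$, we obtain

$$\mathbb E\mathcal L(\widetilde F)\le4\eta^2+16\eta^2+(4\alpha)^r=\frac\epsilon{10}. \tag{10}$$

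The variance in Lemma 2 adds at most $\epsilon/10$, so $\mathbb E\mathcal L(f)\le\epsilon/5$. As before, Markov's inequality and Lemma 1 give (8).

The first line of (9) is Theorem 1(a). For the second, choose

$$r=\Big\lfloor\frac{\theta\log(1/\epsilon)}{4(m+1)\log(K_0\lambda)}\Big\rfloor.$$

Since $\lambda=O(\log(1/\epsilon))$, we have $r\ge1$ for small $\epsilon$. Then $(K_0\lambda)^{4r(m+1)}\le\epsilon^{-\theta}$ and $\epsilon^{-1/r}\le(K_0\lambda)^{8(m+1)/\theta}$. Now apply (8). $\square$

The following corollary identifies the threshold $1/\epsilon$ with the number of samples.

**Corollary 1.** *In the setting of (9), suppose that each client has only $D/C\ge1$ independent samples from its distribution. Both bounds in (9) remain valid for the test loss (1). The lower bound holds for every $D$, and the upper bound holds for all $D\ge D_0$, where $D_0=\tilde O(1/\epsilon)$. Even a centralized learner needs $\Omega(1/\epsilon)$ samples.*

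*Proof.* A client that knows $P_c$ can draw its own samples, so the lower bound persists.

For the upper bound, run the protocol of Theorem 2 on the empirical distributions. Inequality (5) holds in expectation over the sample, and so does (10) for the empirical loss $\widehat{\mathcal L}$. There are at most $2^{2r\ell}$ possible functions $\widetilde F$, each with pointwise loss in $[0,4]$. For each of them, the multiplicative Chernoff bound gives

$$\Pr\big[\widehat{\mathcal L}(\widetilde F)\le\tfrac12\mathcal L(\widetilde F)\big]\le e^{-D\mathcal L(\widetilde F)/32}.$$

With probability $0.99$, all of them therefore satisfy $\mathcal L\le2\widehat{\mathcal L}+O(r\ell/D)$. The variance bound in Lemma 2 holds pointwise, so it also applies under $P$. For $D\ge r\ell/\epsilon$, Markov's inequality gives $\mathcal L(f)=O(\epsilon)$ with probability $3/4$. To obtain the claim, apply this with $\theta/2$ and a small constant multiple of $\epsilon$.

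Finally, place mass $2\epsilon$ at the first basis vector, with an unknown label $\pm1$, and the remaining mass at the origin, with label 0. A two-neuron ramp realizes these labels. Loss at most $\epsilon$ requires finding the sign. With $D\le1/(8\epsilon)$ samples and a uniformly random sign, this succeeds with probability at most $5/8$. $\square$

## 4 Discussions

### 4.1 Impact of the Channel

Superposition computes an OR at a cost that does not depend on the number of transmitters. This is why $C$ is absent from our upper bounds.

The lower bound is insensitive to the channel, because its proof converts any protocol into a digital broadcast protocol. Theorem 1(a) therefore also bounds the total number of bits sent over orthogonal links. It likewise holds at any signal-to-noise ratio polynomial in $1/\epsilon$, since only the rounding precision changes. No combination of compressive sensing, sparsification, quantization and local steps can evade it.

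### 4.2 Impact of Width and Heterogeneity

At constant width and constant $h>0$ in the standard regime, no protocol improves by more than logarithmic factors on uploading $\tilde O(1/\epsilon)$ raw examples. Throughout the range of (3), multiplying the width by $k$ divides the necessary communication by $k$, up to logarithmic factors. For $h=0$ there is no polynomial cost to save.

This agrees qualitatively with the COFL-MAC experiments. Our statements concern the worst case, however, and do not analyze that algorithm or its datasets.

### 4.3 Impact of Depth

The law (3) concerns one hidden layer. A deeper network can compute a median directly, without Lemma 2. Lemma 4 nevertheless shows that depth cannot make constant width cheap.

**Proposition 1.** *Under the conditions of Theorem 1(a), allow the output to be any measurable function of $M$ linear forms in $\mathbf x$. Then $\Omega\big((h/\epsilon)^{1/M}/\log^7(1/\epsilon)\big)$ channel uses are necessary.*

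### 4.4 Related Works

**Communication complexity of learning**: Balcan et al. (2012) and Daumé et al. (2012) use boosting to classify realizable data with communication logarithmic in $1/\epsilon$. Applied to NNs, their majority votes add a layer. Kane et al. (2019) use set disjointness to prove an $\tilde\Omega(1/\epsilon)$ bound for proper learning of certain classes, and characterize such classes through the coVC dimension. Lemma 4 builds on their idea. It adds a quantitative obstruction for much wider outputs, and a many-client construction in which overlapping slabs still leave the background covered.

**Committees**: Hanneke et al. (2021) construct online votes that are wrong by more than $\alpha$ only $\tilde O(1/\alpha)$ times, for classes of bounded Littlestone dimension. Using a random consistent hypothesis goes back to Maass (1991). Algorithm 1 combines these ideas while keeping every member consistent with one client's private data. This is the source of the factor $h$.

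**Approximation by shallow NNs**: The use of band-limited densities and Fourier tubes in Lemma 3 is due to Eldan & Shamir (2016). Safran & Shamir (2017) applied it to ball indicators. We need the joint dependence $\delta/M$ and a background with a hole, which we handle with an uncertainty principle in the style of Donoho & Stark (1989). Lemma 2 follows the Fourier representation and sampling method of Barron (1993), whose sampling step is due to Maurey.

## 5 Conclusions and Future Work

For small bounded teachers in the standard regime, we determined the communication needed to learn a one-hidden-layer network of any width from $m$ to $\sqrt{h/\epsilon}$, up to logarithmic factors. For fixed $h>0$, we also showed that polylogarithmic communication becomes possible at width $\epsilon^{-1\pm o(1)}$, in the sense of (9).

Between widths $\sqrt{h/\epsilon}$ and $1/\epsilon$, our bounds are $\tilde\Omega(h/(M\epsilon))$ and $\tilde O(1+\sqrt{h/\epsilon})$, and the exact rate remains open. It is also open whether the upper bounds can be attained efficiently, privately, or with noisy labels.

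## APPENDIX

**Roadmap:** Appendix A states the communication bound that we use. Appendix B contains the deferred proofs.

## A Communication Bound Used

In *unique disjointness*, $C\ge2$ players hold sets $A_1,\dots,A_C\subset[n]$. Either the sets are pairwise disjoint, or one element belongs to all of them and they are otherwise pairwise disjoint. The players must decide which case holds by writing on a shared blackboard.

**Lemma 5** (Gronemeier, 2009, Theorem 1.2). *For every sufficiently small constant error probability, a private-coin protocol for unique disjointness needs $\Omega(n/C)$ bits.*

Repetition reduces the error, and shared randomness can be replaced by $O(\log(nC))$ additional bits (Newman, 1991). Thus a $b$-bit protocol with shared randomness and error at most $1/3$ satisfies

$$b+\log(nC)\gtrsim n/C. \tag{A1}$$

## B Proofs of the Lemmas and Claims

**Proof of Claim 1**

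Choose the orderings independently and uniformly, and fix a sequence $z$ of $s$ tests. The members of $\mathcal H_1$ that pass the first $t$ tests form a decreasing family of sets. Enumerate $\mathcal H_1$ as $e_1,e_2,\dots$ so that each of these sets is an initial segment.

The network $e_j$ can occupy a seat only if it precedes $e_1,\dots,e_{j-1}$ in that seat's ordering. These are the record events of a uniform permutation, which are independent and have probabilities $1/j$. The total number $R(z)$ of seat–occupant pairs therefore satisfies

$$\mathbb E\,2^{R(z)}\le\prod_{j=1}^{|\mathcal H_1|}\Big(1+\frac1j\Big)^s=(|\mathcal H_1|+1)^s\le2^{\ell s}.$$

There are at most $2^{\ell s}$ sequences $z$. Some choice of orderings thus has $\sum_z2^{R(z)}\le2^{2\ell s}$, so $R(z)\le2\ell s$ for all $z$. $\square$

**Proof of Lemma 1**

First suppose that the ORs are exact. A member of $\mathcal H$ within $\eta$ of $f^*$ on $\mathcal B$ passes every client's tests, so step 2 can always fill the seats.

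Each listed test vacates more than $\alpha s\ge2\ell$ seats, and a removed occupant never returns. By Claim 1, fewer than $s$ tests are listed. Extending their sequence arbitrarily to length $s$ shows that at most $2\ell s$ networks are announced. An announcement takes $\ell$ ORs in which only client 1 takes part. The total is at most $J=O(\ell^2s)=O(\ell^3/\alpha)$ ORs.

Almost every example with $\mathbf x\in\mathcal B$ rounds to a test of its client. A network that passes this test is not wrong at the example. The stopping rule therefore gives (i). All members lie in $\mathcal H_1$, so $P_1(\mathcal W)=0$, and Assumption 3 gives (ii).

To implement an OR, each client transmits its bit $\lceil8\ln(20J)\rceil$ times. The server compares the average received value with $1/2$. By the Gaussian tail bound, this fails with probability at most $1/(20J)$, for any $C$. We stop after $J$ ORs in all cases and take a union bound. All transmitted symbols lie in $\{0,1\}$, so the energy constraint holds. $\square$

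**Proof of Lemma 2**

*Step 1: smoothing the median.* Write $g_i=b_{i0}+\sum_{k=1}^mb_{ik}\phi(z_{ik})$, with each $z_{ik}$ affine in $\mathbf x$. For bits $A_{ik}$, put

$$\hat g_i=b_{i0}+\sum_kA_{ik}b_{ik}z_{ik}.$$

Let $R=4m\Lambda^2\sqrt N/\eta$. On $\mathcal B$ we have $|z_{ik}|\le R$ and $|\hat g_i-\sigma|\le R$ for all $\sigma\in[-1,1]$. Define

$$\tau=\frac{\eta}{(m\Lambda+1)R},\qquad u=\tau^{-1}\mathbf 1_{[0,\tau]}*\mathbf 1_{[0,2]}.$$

The function $u$ takes values in $[0,1]$, vanishes for $t\le0$, and equals 1 on $[\tau,2]$. Thus, for $|t|\le1$ and every $\omega\in[1,2]$,

$$u(\omega t)=\mathbf 1_{t>0}\qquad\text{unless }0<t<\tau. \tag{B1}$$

Given $\mathbf x,\sigma,\omega$, draw independent bits $A_{ik}$ with means $u(\omega z_{ik}/R)$. Given these, draw independent votes $V_i\in\{0,1\}$ with means $u(\omega(\hat g_i-\sigma)/R)$. Let $Q(\mathbf x,\sigma,\omega)$ be the probability that at least $r$ votes equal 1. Let $\omega$ have a fixed $C^\infty$ density supported in $[1,2]$, and set

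$$\widetilde F(\mathbf x)=-1+\int_{-1}^1\mathbb E_\omega Q(\mathbf x,\sigma,\omega)\,d\sigma\in[-1,1].$$

For $\mathbf x\in\mathcal B$, (B1) gives $|\hat g_i-g_i|\le m\Lambda R\tau$ with probability one. Applying (B1) again gives $V_i=\mathbf 1_{g_i>\sigma}$ whenever $|g_i-\sigma|>\eta$. Hence $Q=\mathbf 1_{F>\sigma}$ whenever $|F-\sigma|>\eta$, and so $|\widetilde F-F|\le\eta$.

*Step 2: a ridge representation.* We have $|\hat u(\xi)|\le\min\{2,\,2/|\xi|,\,4/(\tau\xi^2)\}$. By Fourier inversion, $u(t)=\int e^{\mathrm i\xi t}\,d\kappa(\xi)$ for a complex measure with $\|\kappa\|\lesssim\log(2/\tau)\lesssim\lambda$. The function $1-u$ has such a representation with total variation at most $1+\|\kappa\|$.

There are $p=(2r-1)(m+1)$ bits and votes. Summing over their values writes $Q$ as a sum of products $\prod_{j=1}^pu_j(\omega t_j(\mathbf x))$. Here $u_j\in\{u,1-u\}$, and each $t_j$ is affine in $\mathbf x$ and independent of $\omega$. Let $\kappa_j$ represent $u_j$, and let $G(z)=\mathbb E_\omega e^{\mathrm i\omega z}$. Then

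$$\mathbb E_\omega\prod_ju_j(\omega t_j(\mathbf x))=\int G\Big(\sum_j\xi_jt_j(\mathbf x)\Big)\prod_jd\kappa_j(\xi_j).$$

It follows that $\widetilde F+1$ is a mixture of functions $G(t(\mathbf x))$ with $t$ affine. The mixing measure has total variation at most $2(1+2\|\kappa\|)^p$.

Averaging over $\omega$ has replaced a pure oscillation by the rapidly decaying function $G$. This is what avoids a cost proportional to the frequency in the next step.

*Step 3: ramps and sampling.* Let $\rho(z)=\phi(z)-\phi(z-1)\in[0,1]$. Put

$$H(b)=\mathbb E_\omega\bigg[\frac{\mathrm i\omega e^{\mathrm i\omega b}}{\int_0^1e^{-\mathrm i\omega v}\,dv}\bigg].$$

The denominator does not vanish on $[1,2]$, so $H$ is a fixed Schwartz function. We have $G(z)=\int H(b)\rho(z-b)\,db$, because both sides vanish at $-\infty$ and have derivative $\int_0^1H(z-v)\,dv$.

Substituting this and taking real parts gives

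$$\widetilde F(\mathbf x)=-1+\int\rho(t(\mathbf x))\,d\pi(t)$$

for a signed measure $\pi$ on affine functions, with $\|\pi\|\le2\|H\|_{L^1}(1+2\|\kappa\|)^p$.

Draw $k=\lfloor M/2\rfloor$ affine functions $t^{(j)}$ independently from $|\pi|/\|\pi\|$, and let $\pm$ denote the sign of $\pi$ at each. The network $f=-1+\frac{\|\pi\|}{k}\sum_j\pm\rho(t^{(j)})$ belongs to $\mathcal N_M$. (If $\pi=0$, take $f=-1$.) It has mean $\widetilde F$ and variance at most $\|\pi\|^2/k\le3\|\pi\|^2/M$. Since $2p\le4r(m+1)$, the lemma follows. $\square$

**Proof of Lemma 3**

Let $V_k$ be the volume of the unit ball in $\mathbb R^k$. We use $V_k\le2^k$ and $(V_{d-1}/V_d)^2\le(d+1)/(2\pi)$. The second bound follows from $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$. Norms $\|\cdot\|_2$ and inner products refer to Lebesgue measure.

*Step 1: the density.* Choose a smooth radial function $\chi:\mathbb R^d\to[0,1]$ supported in the unit ball, with $\chi=1$ on the ball of radius $1-1/d$ and $\|\nabla\chi\|\le2d$. Let

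$$\psi(\mathbf x)=(2\pi)^{-d}\int\chi(\boldsymbol\xi)\cos(\boldsymbol\xi^T\mathbf x)\,d\boldsymbol\xi,\qquad Z=\|\psi\|_2^2.$$

Then $\psi$ is a Schwartz function. Plancherel's identity and $(1-1/d)^d\ge1/4$ give

$$Z=(2\pi)^{-d}\!\int\chi^2\ge\frac{(2\pi)^{-d}V_d}{4},\qquad\int\|\mathbf x\|^2\psi^2=(2\pi)^{-d}\!\int\|\nabla\chi\|^2\le16d^2Z. \tag{B2}$$

Since $\cos1>1/2$ and $\chi\ge\chi^2$, we also have $\psi\ge Z/2$ on the unit ball.

*Step 2: tubes.* Write $f=\sum_{k=1}^Mg_k(\mathbf w_k^T\mathbf x)$ with unit vectors $\mathbf w_k$. Then $f\psi\in L^2$. Let $T_k$ be the set of frequencies within distance 1 of the line $\mathbb R\mathbf w_k$.

Use coordinates $\mathbf x=t\mathbf w_k+\mathbf z$ with $\mathbf z\perp\mathbf w_k$. The Fourier transform of $\psi$ in $\mathbf z$ vanishes outside the unit ball, and multiplication by $g_k(t)$ preserves this property. Hence $f\psi=\Pi(f\psi)$, where $\Pi$ is the orthogonal projection onto functions with spectrum in $\bigcup_kT_k$.

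For any compactly supported $a\in L^2$, we have

$$\|\Pi a\|_2^2\le\sum_{k=1}^M(2\pi)^{-d}\int_{T_k}|\hat a|^2\le\frac{V_{d-1}}{(2\pi)^{d-1}}\sum_{k=1}^M\int\Big(\int|a(t\mathbf w_k+\mathbf z)|\,d\mathbf z\Big)^2dt. \tag{B3}$$

The last step uses Plancherel's identity in $t$, and bounds the transform in $\mathbf z$ by the $L^1$ norm.

*Step 3: removing the unit ball.* Take $a=f\psi\,\mathbf 1_{\|\mathbf x\|<1}$. Applying Cauchy–Schwarz to the inner integral in (B3) gives

$$\|\Pi a\|_2^2\le\frac{MV_{d-1}^2}{(2\pi)^{d-1}}\|a\|_2^2\le M\Big(\frac2\pi\Big)^{d-1}\|a\|_2^2\le\frac12\|a\|_2^2,$$

because $(2/\pi)^2<1/2$ and $d-1\ge2\log(2M)$. Since $\|a\|_2^2=\langle a,f\psi\rangle=\langle\Pi a,f\psi\rangle$, it follows that

$$\int_{\|\mathbf x\|<1}f^2\psi^2\le\frac12\|f\psi\|_2^2. \tag{B4}$$

Let $\mu$ have density proportional to $\psi^2\mathbf 1_{\|\mathbf x\|\ge1}$. By (B4) with $f=1$, its normalizing constant lies in $[Z/2,Z]$. Hence $\mathbb E_\mu\|\mathbf x\|^2\le32d^2$ and

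$$\|f\psi\|_2^2\le2Z\,\mathbb E_\mu f^2. \tag{B5}$$

*Step 4: the cluster.* Now let $a$ be the uniform probability density on the ball of radius $\delta$. Let $\nu$ have density $a\psi/\int a\psi$, and note that $\int a\psi\ge Z/2$. Every one-dimensional marginal of $a$ is bounded by $V_{d-1}/(V_d\delta)$, and so is the integral of its square. By (B3) and (B2),

$$\|\Pi a\|_2^2\le\frac{2\pi M}{\delta}\Big(\frac{V_{d-1}}{V_d}\Big)^2(2\pi)^{-d}V_d\le\frac{4(d+1)MZ}{\delta}.$$

Together with (B5), this yields

$$(\mathbb E_\nu f)^2\le\frac4{Z^2}\langle f\psi,\Pi a\rangle^2\le\frac{32(d+1)M}{\delta}\,\mathbb E_\mu f^2\le\frac{48dM}{\delta}\,\mathbb E_\mu f^2.$$

Finally, put $\gamma=\delta/(48dM)\le1$ and $e=\mathbb E_\nu f$. Then $\mathcal R(f)\ge(1-e)^2+\gamma e^2\ge\gamma/(1+\gamma)\ge\gamma/2$. $\square$

**Proof of Claim 2**

Choose the $\mathbf v_j$ independently and uniformly on the unit sphere. Take a $\delta$-net of the sphere with at most $(3/\delta)^d$ points. For a net point $\mathbf z$, the density of $\mathbf v_j^T\mathbf z$ is at most $\sqrt d/2$, so $\Pr[|\mathbf v_j^T\mathbf z|<3\delta]\le1/n$.

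The probability that this happens for at least $q$ indices is at most $\binom nqn^{-q}\le2^{1-q}$. By a union bound, with probability at least $1/2$ no net point has $q$ such indices.

If $\|\mathbf x\|\ge1$ and $\mathbf x\in S_j$, the net point $\mathbf z$ nearest to $\mathbf x/\|\mathbf x\|$ satisfies $|\mathbf v_j^T\mathbf z|<3\delta$. The claim follows. $\square$

**Proof of Lemma 4**

We solve unique disjointness with $C=2q$ players, using the slabs of Claim 2.

*Step 1: the data.* Player $c$ defines a random example as follows.

- With probability $1-h$, it is $(\mathbf 0,1)$.
- With probability $h/2$, it is $(\mathbf x,1)$ with $\mathbf x\sim\nu$.
- With probability $h/2$, draw $\mathbf x\sim\mu$. The example is $(\mathbf x,0)$ if $\mathbf x\notin\bigcup_{j\in A_c}S_j$, and $(\mathbf 0,1)$ otherwise.

Dividing the input by $6d$ and padding it with zeros gives $P_c$. Assumptions 2 and 3 hold.

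Suppose that the sets have a common element $j^*$. Then the rescaled network $g_{\mathbf v_{j^*}}$ from (7) fits every client exactly. It has a representation with parameters bounded by $6d/\delta=18nd^{3/2}$, so Assumption 1 holds as well.

A background point outside $S_{j^*}$ lies in fewer than $q$ slabs, and each of their indices belongs to at most one player. At least half of the players therefore keep this point. Consequently,

$$\mathcal L(f)\ge\frac h4\,\mathcal R_{j^*}(\bar f),\qquad\text{where}\quad\mathcal R_j(\bar f)\triangleq\mathbb E_\nu(\bar f-1)^2+\int_{\mathbb R^d\setminus S_j}\bar f^2\,d\mu. \tag{B6}$$

*Step 2: a short list.* For $f\in\mathcal F$, let $\mathcal J(f)=\{j:\mathcal R_j(\bar f)\le4\epsilon/h\}$. Suppose that this set contained $2q$ indices. Every background point lies outside at least half of the corresponding slabs. Averaging over these indices would give $\mathcal R(\bar f)/2\le4\epsilon/h$, contrary to the hypothesis.

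Thus $|\mathcal J(f)|<2q$. By (B6), $\mathcal L(f)\le\epsilon$ implies $j^*\in\mathcal J(f)$.

*Step 3: simulating the channel.* The players run the learning protocol. On inputs outside its assumptions, they extend its rules arbitrarily within the energy constraint. In each channel use, every player writes its symbol on the blackboard, rounded to the nearest multiple of $1/(20BC)$. Since $|X_{c,t}|\le\sqrt B$, this takes $O(\log(BC))$ bits per symbol. The players add a shared standard Gaussian to the sum and use the result as $Y_t$.

For any history, rounding shifts the mean of $Y_t$ by at most $1/(40B)$. Its conditional law therefore changes by at most $1/(80B)$ in total variation. Over all $B$ uses, the law of the output $f$ changes by at most $1/80$.

Finally, players 1 and 2 announce which elements of $\mathcal J(f)$ they hold, using at most $4q$ bits. They report an intersection exactly when they share one. They are always correct on disjoint inputs. On intersecting inputs they are correct with probability at least $3/4-1/80>2/3$.

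We may assume $B\le n$. Then (A1) gives $BC\log(nC)\gtrsim n/C$. Since $C\lesssim d\log(nd)$, the lemma follows. $\square$

**Proof of Proposition 1**

Put $d=M+2$ and $n=\lfloor(h/\epsilon)^{1/M}/(50d^{3/2})\rfloor$. Since $B\ge1$, the assertion is trivial unless $M\le\log(1/\epsilon)$ and $n\ge2$. In the remaining case, $d\le N$ and $18nd^{3/2}\le\Lambda$.

Let $\delta=1/(3n\sqrt d)>16(\epsilon/h)^{1/M}$. Let $\mu$ and $\nu$ be uniform on the spheres of radii 1 and $\delta$ in $\mathbb R^d$. Any permitted $\bar f$ is a function $g$ of an orthogonal projection onto $M$ dimensions. Because $d=M+2$, the projections of $\mu$ and $\nu$ are uniform on the balls of radii 1 and $\delta$. Therefore

$$\mathcal R(\bar f)\ge\frac1{V_M}\int_{\|\mathbf z\|\le\delta}\big((g(\mathbf z)-1)^2+g(\mathbf z)^2\big)\,d\mathbf z\ge\frac{\delta^M}2>\frac{8\epsilon}h.$$

Lemma 4 completes the proof. $\square$
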